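\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newenvironment{prf}{\par\noindent{\em Proof:}}{\hfill$\Box$\par\bigskip}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\w{\mathbf{w}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\D{\mathbf{D}}
\def\M{\mathbf{M}}
\def\OM{\mathbf{\Omega}}
\def\RP{\mathcal{A}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathbb{T}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\begin{frontmatter}

\title{Sampling in the Transform Domain of Convolutional Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

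\begin{abstract}
A signal that is sparse under an analysis operator can be sampled through its transform coefficients, which any synthesis algorithm then recovers. Returning from the coefficients to the signal is stable if the operator is a frame. Convolutional operators often have a condition number that grows with the signal size, and for this reason they have been thought to require additional measurements in the signal domain.

We determine when this is so, for filter banks that act on zero padded signals in any dimension. For signals with $k$ non-zero coefficients, the noise amplification is bounded independently of the signal size unless all the filters are divisible by one modulated difference. Outside this case it is polynomial in $k$, and a median of blockwise inverses achieves such a bound. For $N\times N$ images and coprime elliptic filters of order $s$, as well as for the Laplacian and its powers, the optimal amplification is of order $\sqrt{k}\min(k,N)^{s-1}$. We also characterize the two dimensional banks for which stability extends to approximately sparse signals.
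\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A signal can be recovered from fewer measurements than unknowns only if it is known to be simple in some sense. In compressed sensing the data are
\begin{equation}
\y=\M\x+\e ,
\end{equation}
with a signal $\x\in\RR^d$, a sensing matrix $\M\in\RR^{m\times d}$ and a noise $\e$. In the analysis, or cosparse, model \cite{EMR,Nam}, simplicity means that $\OM\x$ has at most $k$ non-zero entries for a known operator $\OM\in\RR^{n\times d}$. Most of the available algorithms address instead a vector that is itself sparse, and their guarantees usually rest on the following property.

\begin{defn}[RIP, see \cite{FR}]
The restricted isometry constant $\delta_k$ of $\A\in\RR^{m\times n}$ is the maximum of $\big|\norm{\A\w}_2^2-1\big|$ over the unit vectors $\w$ with at most $k$ non-zero entries.
\end{defn}

A normalized Gaussian matrix with $m=O(k\log(en/k))$ rows has small constants with high probability. For such a matrix, synthesis programs $\RP$ such as CoSaMP or $\ell_1$-minimization satisfy
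\begin{equation}
\label{eq:synth}
\norm{\RP(\A\w+\e)-\w}_2\le C\norm{\e}_2
\end{equation}
for all $k$-sparse $\w$ \cite{FR}.

Giryes \cite{Giryes} made these programs available to the analysis model by taking $\M=\A\OM$. We call this \emph{direct sampling}. The program estimates $\OM\x$, and if $\OM$ is a frame then $\OM^\dag$ converts the result into a stable estimate of $\x$. For other operators he appends measurements $\B\x$, where $\B$ has to satisfy a Sobolev type inequality like the one proved for finite differences by Needell and Ward \cite{NW}. He singles out convolutional operators, which include learned ones \cite{Hawe}, as too ill conditioned for direct sampling, and leaves their study open.

The condition number, however, is attained on smooth or oscillating signals, whose transforms are dense. It does not tell us how $\OM$ behaves on the signals of the model. This leads to the question of this paper: \emph{which convolutional operators are well conditioned on their own cosparse signals, and can therefore be sampled directly?}

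Earlier work answers it only in special cases. The frame property of a filter bank is read from its frequency responses \cite{PB}. For the two dimensional finite difference operator (2D-DIF), the discrete Sobolev inequality gives $\norm{\x}_2\le C\sqrt{k}\norm{\OM\x}_2$ (see \cite{NW}). That inequality already fails for second order differences and for the Laplacian. The guarantees for general analysis operators, such as \cite{CENR,GKM}, concern measurements that are isotropic in the signal domain.

Since convolution is multiplication of polynomials, our question also asks how large the quotient of a sparse polynomial by a fixed divisor can be. For one variable see Nahshon and Shpilka \cite{NS}, the more recent \cite{Lac}, and, for higher order differences, \cite{HNOR}. In one variable the bounds have to grow with the degree as soon as the divisor vanishes on the unit circle. We show that in several variables this growth is the exception.

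\subsection{Our Contribution}

We classify all the finite filter banks that act on zero padded signals of side $N$ in $L$ dimensions (Theorem~\ref{thm:main}). The best possible noise amplification of direct sampling is bounded for frames. It is at least of order $\sqrt N$, even for a constant $k$, if the filters have a modulated difference as a common factor. In every other case it lies between two powers of $k$, whatever the value of $N$. The upper bound is achieved by one call to a synthesis program followed by a median of blockwise inverses.

For images we obtain the exact order, $\sqrt{k}\min(k,N)^{s-1}$, for all coprime elliptic banks of order $s$ and for the powers of the Laplacian (Theorem~\ref{thm:elliptic}). For example, the Laplacian has a condition number of order $N^2$, while its noise amplification is of order $k^{3/2}$ for $k\le N$. Finally, we characterize the two dimensional banks that tolerate approximate sparsity (Theorem~\ref{thm:tail}).

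Several of the tools are borrowed. The algebraic one is the Wronskian bound for vanishing sums in function fields, due to Voloch \cite{Voloch} and to Brownawell and Masser \cite{BM}. Grenet \cite{Grenet} proved a gap theorem of this kind for splitting a sparse polynomial while preserving its non-binomial factors of low degree. Lemma~\ref{lem:gap} and the single filter case of Proposition~\ref{prop:rows} are versions of those results, which we prove in the form needed here. Our treatment of the Laplacian adapts the planar level set argument of \cite{BCD,BCG}; a related sign count appears in \cite{LP}. The use of shifted tilings comes from \cite{HM,CD}.

Section~\ref{sec:direct} treats exactly sparse signals, Section~\ref{sec:tail} treats approximately sparse ones, and Section~\ref{sec:conc} lists what remains open.

\section{Direct Sampling with a Filter Bank}
\label{sec:direct}

We identify a finitely supported array $\z$ on $\ZZ^L$ with the Laurent polynomial $\sum_v\z(v)t^v$, where $t^v=t_1^{v_1}\cdots t_L^{v_L}$. Norms always refer to the coefficients, and distances in $\ZZ^L$ are in the $\ell_\infty$-norm. Divisibility refers to the ring $\CC[t_1^{\pm1},\dots,t_L^{\pm1}]$, which has unique factorization and whose units are the non-zero multiples of monomials. We write $\TT^L=\{t:|t_1|=\dots=|t_L|=1\}$ and $\theta_a=t_a\,\partial/\partial t_a$. We will often use the fact that the largest exponents of each variable add under multiplication, as do the smallest ones.

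A \emph{filter bank} is a list of non-zero real filters $p_1,\dots,p_r$ supported in $[-\rho,\rho]^L$, where $\rho\ge1$ is an integer. It acts by
\[
\OM\z=(p_1\z,\dots,p_r\z).
\]
Its restriction to the real signals supported in $Q_N=\{1,\dots,N\}^L$ is an injective matrix $\OM_N$ with $d=N^L$ columns and $n=r(N+2\rho)^L$ rows. We denote by $g$ the greatest common divisor of the filters. The constants $c,C,k_0>0$ depend only on the bank and may change from line to line.

\begin{defn}[Problem $\mathcal P$]
We are given $\y=\A\OM\x+\e$, where $\x$ is real, supported in $Q_N$, and $\norm{\OM\x}_0\le k$. We seek an estimate $\hat\x$ of $\x$. A decoder has \emph{noise amplification} $\Lambda$ if $\norm{\hat\x-\x}_2\le\Lambda\norm{\e}_2$ for all such $\x$ and all $\e$.
\end{defn}

The quantity that governs this problem is
\[
\kappa_N(k)=\sup\left\{\norm{\z}_2:\ \z\in\RR^{Q_N},\ \norm{\OM\z}_0\le k,\ \norm{\OM\z}_2\le1\right\}.
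\]

\begin{lem}
\label{lem:nec}
If $\A$ has $\delta_k<1$, then every decoder has $\Lambda\ge\kappa_N(k)/\sqrt2$, even if it is told $\norm{\e}_2$.
\end{lem}
\begin{prf}
Let $\z$ be as in the supremum. Both $\z$ and $-\z$ produce $\y=0$ with a noise of norm $\norm{\A\OM\z}_2\le\sqrt2$. The decoder errs by at least $\norm{\z}_2$ on one of them.
\end{prf}

By a \emph{binomial} we mean a unit multiple of $t^u-\zeta$, where $\zeta\ne0$ and the entries of $u\in\ZZ^L$ are coprime. A monomial change of variables turns it into $t_1-\zeta$, so it is irreducible. If $|\zeta|=1$, it is a modulated difference in the direction $u$.

\begin{defn}[Directional bank]
A bank is \emph{directional} if all its filters are divisible by one binomial $t^u-\zeta$ with $|\zeta|=1$.
\end{defn}

\subsection{The Support of a Cosparse Signal}

A one dimensional difference has two non-zero coefficients on an arbitrarily long constant segment. We first show that only binomial factors allow such long structures.

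Let $q$ be irreducible. A \emph{circuit} of $q$ is a minimal finite set $S\subset\ZZ^L$ that supports a non-zero multiple of $q$. Equivalently, the monomials $t^v$, $v\in S$, form a minimal linearly dependent family modulo $q$. Note that there is an index $b$ with
\begin{equation}
\label{eq:theta}
q\nmid\theta_bq .
\end{equation}
Indeed, the support of $\theta_bq$ is contained in that of $q$, so $q\mid\theta_bq$ forces $\theta_bq$ to be a scalar multiple of $q$. If this held for all $b$, then $q$ would be a unit.

\begin{lem}[Gap lemma, after \cite{Voloch,BM,Grenet}]
\label{lem:gap}
If $q$ is irreducible and is not a binomial, then every circuit $S$ of $q$ has diameter at most $C_q|S|^2$.
\end{lem}
\begin{prf}
Here $L\ge2$, and all the constants depend on $q$. Let $F$ be the function field of the hypersurface $q=0$. Fix a normal projective variety with function field $F$, together with a projective embedding. For $\phi\in F\setminus\{0\}$ let $\hgt(\phi)$ be the degree of its divisor of poles. Principal divisors have degree zero, so
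\[
\hgt(\phi)=\frac12\sum_Y|\ord_Y\phi|\deg Y,
\]
where $Y$ runs over the prime divisors. Thus $\hgt(\phi/\psi)\le\hgt(\phi)+\hgt(\psi)$, and only the constants have height zero.

Put $\nu_Y=(\ord_Yt_a)_{a\le L}\in\ZZ^L$. Finitely many of these vectors are non-zero, and they span $\RR^L$. Otherwise some $u$ with coprime integer entries would be orthogonal to all of them. Then $t^u$ would be constant in $F$, and $q$ would be a binomial. Since $\ord_Yt^v=\langle v,\nu_Y\rangle$, we get
\begin{equation}
\label{eq:height}
\hgt(t^v)\ge c\norm{v}_\infty,\qquad \hgt(W)\le C\ell ,
\end{equation}
where $W$ is any Laurent polynomial that is supported in $[-\ell,\ell]^L$ and is non-zero in $F$.

With $b$ as in \eqref{eq:theta}, the derivations $\mathcal D_a=(\theta_bq)\theta_a-(\theta_aq)\theta_b$, $a\ne b$, annihilate $q$ and therefore act on $F$. Applying them to the variables $t_a$, $a\neq b$, shows that they are linearly independent over $F$. Their number is the transcendence degree of $F$. Hence they span all the $\CC$-derivations of $F$, and their common kernel is $\CC$. If $\pi$ is a composition of at most $i$ of them, then $\pi t^v=G_{\pi,v}t^v$ with $G_{\pi,v}$ supported in $[-Ci,Ci]^L$.

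Let $j=|S|\ge2$ and let $\sum_{v\in S}c_vt^v=0$ be the relation in $F$. It is unique up to a scalar, and all the $c_v$ are non-zero. Let $E_i\subset F^S$ be the $F$-span of the vectors $(\pi t^v)_{v\in S}$ with $\pi$ of length at most $i$. The vector $(c_v)$ annihilates $E_i$, so $\dim E_i\le j-1$.

Suppose that $E_{i+1}=E_i$. Then $E_i$ is invariant under the entrywise action of each $\mathcal D_a$, and so is its annihilator. Take the reduced echelon basis of the annihilator. The derivative of a basis vector lies in the annihilator and vanishes at all the pivots, so it is zero. The basis vectors are therefore constant, and each of them is a relation among the $t^v$. By uniqueness there is only one, and $\dim E_i=j-1$. Since $\dim E_0=1$, it follows that $\dim E_{j-2}=j-1$.

Choose $j-1$ compositions that give a basis of $E_{j-2}$. The $(j-1)\times j$ matrix $(G_{\pi,v})$ has full row rank over $F$ and annihilates $(c_vt^v)_{v\in S}$. By Cramer's rule,
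\[
\frac{c_vt^v}{c_{v'}t^{v'}}=\pm\frac{W_v}{W_{v'}},
\]
where the maximal minors $W_v$ are non-zero in $F$ and are supported in $[-Cj^2,Cj^2]^L$. Now \eqref{eq:height} gives $\norm{v-v'}_\infty\le Cj^2$.
\end{prf}

For $\gamma\in\{1,2\}$, we say that a bank has \emph{gap exponent} $\gamma$ if every circuit $S$ of every irreducible factor of $g$ has diameter at most $C|S|^\gamma$. Coprime filters have gap exponent $1$, since there is nothing to check. By Lemma~\ref{lem:gap}, every bank with no common binomial factor has gap exponent $2$.

\begin{prop}
\label{prop:rows}
Suppose that the bank has gap exponent $\gamma$. For every $k\ge1$ there is a positive integer $H\le Ck^\gamma$ with the following property. If $\z$ is finitely supported and $\norm{\OM\z}_0\le k$, then its support meets at most $H$ of the hyperplanes $\{v:v_a=j\}$, where $1\le a\le L$ and $j\in\ZZ$.
\end{prop}
\begin{prf}
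Let $f_i=p_i\z$ and let $S$ be the union of their supports, so $|S|\le k$. For an irreducible factor $q$ of $g$, call two points of $S$ $q$-equivalent if they are equal or lie in a common circuit of $q$ contained in $S$. This is an equivalence relation, as it is in any matroid \cite[Section 4.1]{Oxley}. Each of its classes $K$ has diameter at most $C|K|^\gamma$.

Join two points of $S$ if they are $q$-equivalent for some $q$, or if their distance is at most $2\rho$. Let $S_1,S_2,\dots$ be the connected components of the resulting graph. A path with the fewest edges uses each class at most once. Therefore $S_l$ has diameter at most
\[
2\rho|S_l|+C\sum_q\sum_{K\subset S_l}|K|^\gamma\le C|S_l|^\gamma .
\]
Let $f_{i,l}$ be the restriction of $f_i$ to $S_l$. We show that $p_1$ divides $f_{1,l}$.

In the identity $p_if_1-p_1f_i=0$, different components contribute terms with disjoint supports. Hence
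\begin{equation}
\label{eq:koszul}
p_if_{1,l}=p_1f_{i,l}.
\end{equation}
Next, let $q^\mu$ divide $g$ and take $b$ as in \eqref{eq:theta}. If $f=q^jh$ with $q\nmid h$, then $\theta_b^jf\equiv j!\,(\theta_bq)^jh\not\equiv0$ modulo $q$. Thus $q^\mu\mid f$ if and only if $q\mid\theta_b^jf$ for all $j<\mu$. For such $j$, the polynomial $\theta_b^jf_i$ is a multiple of $q$ supported in $S$. The linear relations among finitely many vectors are spanned by the minimal ones, and each circuit in $S$ lies in a single component. Hence the restriction $\theta_b^jf_{i,l}$ is also a multiple of $q$. We conclude that $g\mid f_{i,l}$ for all $i$.

Dividing \eqref{eq:koszul} by $g^2$, we see that $p_1/g$ divides $(p_i/g)(f_{1,l}/g)$ for all $i$. The polynomials $p_i/g$ have no common factor, so $p_1\mid f_{1,l}$. Now $\z=\sum_lf_{1,l}/p_1$, and the $l$-th summand is supported within distance $\rho$ of the bounding box of $S_l$. It therefore meets at most $C|S_l|^\gamma$ hyperplanes, and $\sum_l|S_l|^\gamma\le k^\gamma$.
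\end{prf}

\subsection{Guarantees for a General Filter Bank}

Proposition~\ref{prop:rows} suggests inverting $\OM$ on small blocks. Set $P=8\rho H$ and $R=P-2\rho$. For a shift $\tau\in\{1,\dots,P\}$, define the \emph{wall} as the set of points that have a coordinate congruent modulo $P$ to one of $\tau+1,\dots,\tau+2\rho$. Its complement consists of cubes $T$ of side $R$, which we call \emph{tiles}. Their $\rho$-neighborhoods $T^+$ partition $\ZZ^L$.

If the wall misses the support of $\x$, then each tile can be decoded separately. We do not know which shifts have this property, but most of them do, so we take a median. This is Algorithm~\ref{alg:median}. In it, $[\cdot]_k$ keeps $k$ entries of largest magnitude, and coefficient arrays are extended by zero. We write
\[
\norm{\D}_{(j)}=\max\{\norm{\D\w}_2:\norm{\w}_0\le j,\ \norm{\w}_2\le1\}.
\]

\begin{algorithm}
\caption{Signal Recovery from Direct Samples of a Filter Bank}
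\label{alg:median}
\begin{algorithmic}
\REQUIRE $k$, $\y=\A\OM\x+\e$, a synthesis program $\RP$, and a matrix $\D$ with $\D\OM_R=\mathbf I$.
\ENSURE An estimate $\hat\x$.
\STATE Estimate the coefficients: $\hat\w=[\RP(\y)]_k$.
\STATE For $\tau=1,\dots,P$, let $\x_\tau$ be zero on the wall and equal to $\D(\hat\w|_{T^+})$ on each tile $T$.
\STATE Let $\hat\x(v)$ be a median of $\x_1(v),\dots,\x_P(v)$ for every $v$.
\end{algorithmic}
\end{algorithm}

At most $k$ tiles are active for each shift. Thus, given the list of the non-zero entries of $\hat\w$, the number of arithmetic operations in the last two steps is polynomial in $k$ and does not depend on $N$.

\begin{thm}[Recovery by a median of blockwise inverses]
\label{thm:median}
Consider the problem $\mathcal P$ for a bank with gap exponent $\gamma$, so that $R\le Ck^\gamma$. For all $N$ we have $\kappa_N(k)\le\norm{\D}_{(k)}$, and the output of Algorithm~\ref{alg:median} satisfies
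\[
\norm{\hat\x-\x}_2\le4\norm{\D}_{(2k)}\norm{\RP(\y)-\OM\x}_2 .
\]
\end{thm}
\begin{prf}
Call a shift good if its wall misses the support of $\x$. Each hyperplane lies in the wall for $2\rho$ shifts. By Proposition~\ref{prop:rows}, at most $2\rho H=P/4$ shifts are not good.

For a good shift we have $(\OM\x)|_{T^+}=\OM(\x|_T)$, and hence $\x|_T=\D((\OM\x)|_{T^+})$ for every tile. Summing squared norms over the tiles gives the bound on $\kappa_N(k)$. Since $\hat\w-\OM\x$ is $2k$-sparse, the same summation gives
\[
\norm{\x_\tau-\x}_2\le\norm{\D}_{(2k)}\norm{\hat\w-\OM\x}_2 .
\]
At each point $v$, at least $P/2$ shifts satisfy $|\x_\tau(v)-\x(v)|\ge|\hat\x(v)-\x(v)|$, and at least $P/4$ of these are good. Therefore
\[
\frac P4\norm{\hat\x-\x}_2^2\le\sum_{\tau\ \mathrm{good}}\norm{\x_\tau-\x}_2^2\le P\norm{\D}_{(2k)}^2\norm{\hat\w-\OM\x}_2^2 .
\]
Finally, $\hat\w$ is a closest $k$-sparse vector to $\RP(\y)$, so $\norm{\hat\w-\OM\x}_2\le2\norm{\RP(\y)-\OM\x}_2$.
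\end{prf}

The conditioning of the bank on the whole signal has thus been replaced by its conditioning on one tile. The latter is always polynomial.

\begin{lem}
\label{lem:tile}
For every bank and every $R\ge1$ we have $\Vert\OM_R^\dag\Vert\le CR^{2\rho L}$.
\end{lem}
\begin{prf}
Let $h$ be a univariate polynomial supported on $R$ consecutive exponents, and let $\alpha\in\CC$. We can recover $h$ from $(t-\alpha)h$ by long division, starting from the top if $|\alpha|\le1$ and from the bottom otherwise. The $R\times R$ triangular matrix that does this has entries of modulus at most one. Hence $\norm{h}_2\le R\norm{(t-\alpha)h}_2$.

We prove by induction on $L$ that $\norm{p\z}_2\ge cR^{-2\rho L}\norm{\z}_2$ for a fixed $p\neq0$ supported in $[-\rho,\rho]^L$ and all complex $\z$ supported in $Q_R$. The case $L=0$ is trivial. Let $p_*(t')$ be the leading coefficient of $p$ as a polynomial in $t_L$. For almost every $t'\in\TT^{L-1}$, the polynomial $p(t',\cdot)$ is $p_*(t')$ times a power of $t_L$ times at most $2\rho$ factors $t_L-\alpha$. Applying the univariate bound to each factor and integrating over $t'$, we get from Parseval's identity
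\[
\norm{p\z}_2\ge(R+2\rho)^{-2\rho}\norm{p_*\z}_2 .
\]
The induction hypothesis applies to each slice of $p_*\z$. Taking $p=p_1$ proves the lemma.
\end{prf}

\begin{thm}[Classification of filter banks]
\label{thm:main}
Every bank falls into exactly one of the following cases. The upper bounds hold for all $k$ and $N$, and the lower bounds hold for $k_0\le k\le N^L$.
\begin{itemize}
\item[(i)] The filters have no common zero on $\TT^L$. Then $\kappa_N(k)\le C$.
\item[(ii)] They have a common zero on $\TT^L$, and the bank is not directional. Then
\[
ck^{1/L}\le\kappa_N(k)\le Ck^{4\rho L}.
\]
Moreover, in the problem $\mathcal P$ one can compute from $\RP(\y)$, in polynomially many arithmetic operations, an estimate with
\begin{equation}
\label{eq:main}
\norm{\hat\x-\x}_2\le Ck^{4\rho L}\norm{\RP(\y)-\OM\x}_2 .
\end{equation}
\item[(iii)] The bank is directional. Then $\kappa_N(k)\ge c\sqrt N$.
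\end{itemize}
\end{thm}
\begin{prf}
A directional bank has common zeros on $\TT^L$, so the cases are disjoint. Case (i) follows from Parseval's identity.

For the upper bounds in (ii), let $g_0$ be the product of the binomial factors of $g$, with their multiplicities. Multiply it by a unit so that its constant coefficient is $1$. The set of these factors is invariant under conjugation, so $g_0$ is real. As the bank is not directional, $|g_0|\ge c$ on $\TT^L$, and thus $\norm{\z}_2\le C\norm{g_0\z}_2$ for all $\z$.

The bank $\OM'=(p_i/g_0)_i$ is supported in $[-\rho,\rho]^L$, has gap exponent $2$, and satisfies $\OM'(g_0\x)=\OM\x$. Apply Theorem~\ref{thm:median} to $\OM'$ and to the signal $g_0\x$, with $\D=(\OM_R')^\dag$. By Lemma~\ref{lem:tile}, $\norm{\D}\le Ck^{4\rho L}$. This bounds $\kappa_N(k)$ and provides an estimate $\hat\x'$ of $g_0\x$. Let $\hat\x$ be the least squares solution of $g_0\z=\hat\x'$ over $\z\in\RR^{Q_N}$. Then $\norm{g_0(\hat\x-\x)}_2\le\norm{\hat\x'-g_0\x}_2$, which gives \eqref{eq:main}.

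For the lower bounds we may use complex signals. Indeed, the filters are real, so passing to the real or the imaginary part loses at most a factor $\sqrt2$.

In case (ii), let $\omega\in\TT^L$ be a common zero. Fix a smooth $\varphi\ne0$ supported in $(0,1)^L$, and put
\begin{equation}
\label{eq:bump}
\z(v)=\omega^{-v}\varphi(v/J).
\end{equation}
Since $p_i(\omega)=0$, Taylor's formula gives
\begin{equation}
\label{eq:taylor}
(p_i\z)(v)=-\frac{\omega^{-v}}{J}\sum_a(\theta_ap_i)(\omega)\,(\partial_a\varphi)(v/J)+O(J^{-2}).
\end{equation}
Thus $\OM\z$ has at most $CJ^L$ non-zero entries, each of size $O(1/J)$, whereas $\norm{\z}_2\ge cJ^{L/2}$ for large $J$. We take $J=\lfloor ck^{1/L}\rfloor$.

In case (iii), let $t^u-\zeta$ be the common factor, and let $\z=\sum_{j=0}^{J-1}\zeta^{-j}t^{ju}$ with $J=\lfloor N/\norm{u}_\infty\rfloor$. A translate of $\z$ fits in $Q_N$, and $\norm{\z}_2=\sqrt J$. Since $(t^u-\zeta)\z=\zeta^{1-J}t^{Ju}-\zeta$, both $\norm{\OM\z}_0$ and $\norm{\OM\z}_2$ are at most $C$.
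\end{prf}

Together with \eqref{eq:synth} and Lemma~\ref{lem:nec}, this answers our question. From $O(k\log(en/k))$ direct samples, a noise amplification that is independent of $N$ can be achieved for every $k$ if and only if the bank is not directional. Since \eqref{eq:main} is deterministic, any guarantee of $\RP$ for random noise transfers in the same way.

\begin{rem}
Banks that look alike may fall into different cases. The Sobel pair consists of $(t_1-t_1^{-1})(t_2+2+t_2^{-1})$ and its transpose. Both are divisible by $t_1+1$, so this pair is in case (iii). The Prewitt pair, in which the $2$ is replaced by $1$, is coprime and is in case (ii). For $L=1$ case (ii) is empty.
\end{rem}

The criterion extends to signals with several channels, such as color images or vector fields.

\begin{cor}[Several channels]
Let $\OM$ be an $r\times j$ matrix of real filters that acts on signals with $j$ channels and has a non-zero $j\times j$ minor. If the bank of its non-zero $j\times j$ minors is not directional, then $\sup_N\kappa_N(k)$ is at most polynomial in $k$. Otherwise $\sup_N\kappa_N(k_0)=\infty$.
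\end{cor}
\begin{prf}
For each square submatrix $\OM_I$ formed by $j$ rows, $\det(\OM_I)\z=\operatorname{adj}(\OM_I)\OM_I\z$. The right hand side has at most $Ck$ non-zero entries and norm at most $C\norm{\OM\z}_2$. The first claim follows by applying Theorem~\ref{thm:main} to each channel.

Suppose that $q=t^u-\zeta$, with $|\zeta|=1$, divides all the minors. Then $\OM$ loses rank modulo $q$, so there is a polynomial vector $h\not\equiv0$ with $\OM h\equiv0$ modulo $q$. For $\z=h\sum_{i=0}^{J-1}\zeta^{-i}t^{iu}$, both $\norm{\OM\z}_0$ and $\norm{\OM\z}_2$ are bounded. By Fej\'er's theorem, $\norm{\z}_2^2/J$ tends to the mean of $|h|^2$ on $\{t\in\TT^L:t^u=\zeta\}$, which is positive because $q\nmid h$.
\end{prf}

\subsection{Guarantees for Higher Order Differences and the Laplacian}

From here on $L=2$. We say that a bank is \emph{elliptic of order $s$} if
\[
c|\xi|^{2s}\le\sum_i|p_i(e^{\mathrm i\xi_1},e^{\mathrm i\xi_2})|^2\le C|\xi|^{2s},\qquad\xi\in[-\pi,\pi]^2 .
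\]
Such a bank is not directional, and its filters annihilate the polynomial sequences of degree less than $s$. The differences $(t_1-1)^j(t_2-1)^{s-j}$, $0\le j\le s$, form a coprime example. The Laplacian
\[
\Delta=t_1+t_1^{-1}+t_2+t_2^{-1}-4
\]
is an example of order $2$ with a single filter. To obtain its exact rate we need to improve Lemma~\ref{lem:gap} for it.

\begin{lem}
\label{lem:planar}
If $\z$ is real and finitely supported and $\norm{\Delta\z}_0\le k$, then the support of $\z$ meets at most $2k$ rows and at most $2k$ columns. Consequently, every bank for which $g$ is a power of $\Delta$ has gap exponent $1$.
\end{lem}
\begin{prf}
Call the points at which $\Delta\z\ne0$ sources. A sign domain is a connected component of $\{\z>0\}$ or of $\{\z<0\}$ in the grid graph. Let $J$ be the number of sign domains. Each of them contains a source, namely a rightmost point among those at which $|\z|$ attains its maximum over the domain.

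In each row that meets the support, mark the rightmost point that has a neighbor in the support. Then $\z$ vanishes at the marked point and everywhere to its right. Suppose that $J_0$ of the marked points are sources and $J_1$ are not. Marked points belong to no sign domain, so $J+J_0\le k$.

At a marked point that is not a source, the four neighboring values sum to zero and are not all zero. Hence this point is adjacent to a positive domain and to a negative domain. Contract each sign domain to a vertex. Join the horizontal rays to the right of the marked points by a distant column, and contract them to one further vertex. Each of the $J_1$ points is now adjacent to three distinct contracted vertices. This gives a simple bipartite planar graph with $J_1+J+1$ vertices and $3J_1$ edges. If $J_1\geq1$, Euler's formula yields $3J_1\le2(J_1+J+1)-4$. In any case $J_1\le2J$, so the number of rows is $J_0+J_1\le2k$. Columns are treated in the same way.

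For the last claim, note that $\Delta$ is irreducible. Its Newton polygon splits as a sum of lattice polygons only into two primitive segments, and the corresponding product would have four terms. A circuit $S$ of $\Delta$ is the support of some $\Delta\z$, and taking a real or an imaginary part we may assume that $\z$ is real. The support of $\z$ cannot be separated by two consecutive empty rows, since the Laplacian of the part on one side would be supported on a proper subset of $S$. The same holds for columns. Hence $S$ has diameter at most $4|S|+2$.
\end{prf}

\begin{thm}[Noise amplification of elliptic banks]
\label{thm:elliptic}
Let the bank be elliptic of order $s\ge2$. Put $\gamma=1$ if the filters are coprime or $g$ is a power of $\Delta$, and $\gamma=2$ otherwise. For $k_0\le k\le N^2$,
\[
c\sqrt k\,\min(k,N)^{s-1}\le\kappa_N(k)\le C\sqrt k\,\min(k^\gamma,N)^{s-1}.
\]
Moreover, \eqref{eq:main} holds with this upper bound in place of $Ck^{4\rho L}$. Thus for $\gamma=1$, if $\delta_k<1$ and \eqref{eq:synth} holds, no decoder has a smaller noise amplification by more than a constant factor.
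\end{thm}
\begin{prf}
We first construct, for every $R$, a left inverse $\D$ of $\OM_R$ with
\begin{equation}
\label{eq:D}
\norm{\D}_{(j)}\le C\sqrt j\,R^{s-1}.
\end{equation}
Embed $Q_R$ and its $\rho$-neighborhood in the periodic grid of side $K=2(R+2\rho)$, and let $\widetilde\OM$ be the periodic version of the bank. Its kernel consists of the constants. By Parseval's identity and ellipticity, each column of $\widetilde\OM^\dag$ has squared norm at most
\[
\frac{C}{K^2}\sum_{l\in\ZZ^2\setminus\{0\}}\left(\frac K{|l|}\right)^{2s}\le CR^{2s-2}.
\]
To define $\D\w$, compute $\widetilde\OM^\dag\w$, subtract its mean over the complement of $Q_R$, and restrict the result to $Q_R$. Then $\D\OM_R=\mathbf I$. The complement contains at least three quarters of the grid, so the last two operations together have norm at most $2$. This proves \eqref{eq:D}.

If $N\le k^\gamma$, we use \eqref{eq:D} with $R=N$ and set $\hat\x=\D[\RP(\y)]_k$. If $N>k^\gamma$, we use \eqref{eq:D} in Theorem~\ref{thm:median}, where $R\le Ck^\gamma$. For $\gamma=1$ the required gap exponent is given by coprimality or by Lemma~\ref{lem:planar}. For $\gamma=2$ we first remove $g_0$ as in the proof of Theorem~\ref{thm:main}, which preserves ellipticity. This gives the upper bounds.

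For the lower bound, let $\beta$ be a box spline with $s+1$ pairwise non-parallel directions, scaled and translated into $(1/4,3/4)^2$. It is non-negative, non-zero and of class $C^{s-2}$, and off finitely many segments it is locally a polynomial of degree at most $s-1$ \cite[Chapter I]{Box}. In particular, its weak derivatives of order $s-1$ are bounded. Let $\beta_\epsilon$ be its convolution with a standard mollifier of radius $\epsilon\le1/8$. The derivatives of $\beta_\epsilon$ of order $s$ are $O(1/\epsilon)$, and they vanish outside the $\epsilon$-neighborhood of the segments.

For a large integer $J\le N$ and $1\le b\le J/8$, set $\z(v)=\beta_{b/J}(v/J)$. The functions $\beta_\epsilon$ are uniformly Lipschitz and have the same positive integral, so $\norm{\z}_2\ge cJ$. The filters annihilate polynomials of degree less than $s$. By Taylor's formula, $\OM\z$ has at most $CJb$ non-zero entries, each of size at most $CJ^{1-s}/b$. Hence
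\[
\frac{\norm{\z}_2}{\norm{\OM\z}_2}\ge cJ^{s-1}\sqrt{Jb}.
\]
We take $J=\min(N,\lfloor c'k\rfloor)$ and $b=c'k/J$, with a constant $c'\le1/8$ small enough that $\norm{\OM\z}_0\le k$. The requirements on $J$ and $b$ follow from $k_0\le k\le N^2$. The last assertion of the theorem follows from Lemma~\ref{lem:nec}.
\end{prf}

\begin{rem}
The median cannot be replaced by a fixed matrix, as it can for frames. Single pixels belong to the model once $k\ge k_0$, so a linear last step that is exact on the model is a left inverse of $\OM_N$. By Theorem~\ref{thm:elliptic} with $k=N^2$, its norm is at least $cN^s$. It has $O(N^2)$ columns, so it magnifies an error in some single coefficient by at least $cN^{s-1}$.
\end{rem}

\section{Epilogue - When Is the Second Sampling Matrix Needed?}
\label{sec:tail}

So far $\OM\x$ has been exactly sparse. The guarantees in \cite{Giryes} also cover arbitrary signals, at the price of a term that measures the tail of $\OM\x$. We therefore ask when direct sampling of images admits a bound
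\begin{equation}
\label{eq:tail}
\norm{\hat\x-\x}_2\le\Lambda\left(\norm{\e}_2+\norm{\OM\x-[\OM\x]_k}_1\right)\qquad\text{for all }\x\in\RR^{Q_N}\text{ and all }\e,
\end{equation}
with $\Lambda$ independent of $N$. The answer is that near each common zero the bank has to behave like 2D-DIF. This is a discrete counterpart of the ellipticity and cancellation conditions of Van Schaftingen \cite{VS}.

\begin{thm}[Approximately sparse images]
\label{thm:tail}
For $L=2$ the following are equivalent.
\begin{itemize}
\item[(a)] At every common zero $\omega\in\TT^2$ of the filters, the gradients $\nabla p_i(\omega)$ span $\CC^2$.
\item[(b)] $\norm{\z}_2\le C\norm{\OM\z}_1$ for all finitely supported $\z$.
\end{itemize}
If they hold, then any minimizer $\hat\x$ of $\norm{\OM\z-\RP(\y)}_1$ over $\z\in\RR^{Q_N}$ satisfies
\begin{equation}
\label{eq:l1}
\norm{\hat\x-\x}_2\le C\norm{\RP(\y)-\OM\x}_1 .
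\end{equation}
If they fail, then for any matrices $\A$ with $\delta_1<1$ and any decoders, the constant in \eqref{eq:tail} tends to infinity with $N$.
\end{thm}
\begin{prf}
Assume (a). Near a common zero $\omega$, two of the filters form holomorphic coordinates. Hence the common zeros on $\TT^2$ are finite in number, and near each of them $t_a-\omega_a=\sum_ih_{ai}p_i$ with holomorphic $h_{ai}$. Choose a smooth partition of unity $\chi_0+\sum_\omega\chi_\omega=1$ on $\TT^2$, with $\chi_\omega$ supported in such a neighborhood and $\chi_0$ vanishing near all the common zeros. Then $\chi_0$ and the functions $(t_a-\omega_a)\chi_\omega$ are combinations of the $p_i$ with smooth coefficients. Smooth functions have summable Fourier coefficients, so
\[
\norm{\chi_0\z}_2\le\norm{\chi_0\z}_1\le C\norm{\OM\z}_1,\qquad\norm{(t_a-\omega_a)\chi_\omega\z}_1\le C\norm{\OM\z}_1 .
\]
The array $f=\chi_\omega\z$ is summable. As $|\omega_a|=1$, telescoping bounds $|f(v)|$ by the $\ell_1$-norm of $(t_a-\omega_a)f$ on the line through $v$ in the direction $a$. Multiplying the bounds for $a=1,2$ and summing over $v$ gives
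\[
\norm{f}_2^2\le\norm{(t_1-\omega_1)f}_1\norm{(t_2-\omega_2)f}_1 .
\]
Adding up the pieces proves (b).

Assume (b), which then holds for complex signals too, and suppose that (a) fails at $\omega$. Then all the vectors $(\theta_1p_i,\theta_2p_i)(\omega)$ are multiples of one non-zero $\lambda\in\CC^2$. Apply (b) to the signal \eqref{eq:bump}, now with an arbitrary smooth compactly supported $\varphi$. Using \eqref{eq:taylor}, dividing by $J$ and letting $J\to\infty$, we get
\[
\norm{\varphi}_{L^2}\le C\norm{(\lambda_1\partial_1+\lambda_2\partial_2)\varphi}_{L^1}.
\]
After a real linear change of variables, the operator on the right is a multiple of $\partial_1$ or of $\bar\partial=(\partial_1+\mathrm i\partial_2)/2$. In the first case, stretching $\varphi$ along the first axis makes the left hand side unbounded and does not change the right hand side. In the second case, take $\varphi(w)=\psi(|w|)/w$ for $w\in\CC$, where $\psi$ rises from $0$ to $1$ on $[1,2]$, equals $1$ on $[2,K]$, and falls to $0$ on $[K,2K]$. Then $\Vert\bar\partial\varphi\Vert_{L^1}=2\pi$, while $\norm{\varphi}_{L^2}^2\ge2\pi\log(K/2)$. Both cases give a contradiction, so (a) holds.

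The bound \eqref{eq:l1} follows from (b), since minimality gives $\norm{\OM(\hat\x-\x)}_1\le2\norm{\RP(\y)-\OM\x}_1$.

Finally, suppose that \eqref{eq:tail} holds. The columns of $\A$ have norm at most $\sqrt2$, so for every $\z\in\RR^{Q_N}$ both $\z$ and $-\z$ produce $\y=0$ with a noise of norm at most $\sqrt2\norm{\OM\z}_1$. Therefore $\norm{\z}_2\le(1+\sqrt2)\Lambda\norm{\OM\z}_1$. If $\Lambda$ stayed bounded along a sequence $N\to\infty$, then (b) would hold.
\end{prf}

Under the RIP, $\ell_1$-minimization satisfies $\norm{\RP(\A\w+\e)-\w}_1\le C(\sqrt k\norm{\e}_2+\norm{\w-[\w]_k}_1)$ for all $\w$ \cite{FR}. Thus (a) implies \eqref{eq:tail} with $\Lambda=C\sqrt k$.

\begin{rem}
An elliptic bank of order $1$ has the single common zero $(1,1)$ on $\TT^2$, where its gradients are real and span the plane. It satisfies (a), and so $\kappa_N(k)\le C\sqrt k$. By Theorem~\ref{thm:main}(ii) this is sharp. The formula $\sqrt k\min(k,N)^{s-1}$ therefore holds for $s=1$ as well. Elliptic banks of higher order violate (a).
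\end{rem}

\section{Discussion and Conclusion}
\label{sec:conc}

A large condition number does not by itself prevent direct sampling. For exactly sparse signals the only obstruction is a common modulated difference. For approximately sparse images the common zeros on the torus have to be simple. Under these respective conditions the error does not grow with the image. Additional measurements $\B\x$ remain useful for reducing the dependence on $k$, as they do for 2D-DIF in \cite{NW,Giryes}.

Our results concern zero padded signals, and for some banks this matters. With periodic boundaries and an even $N$, the Laplacian of an image can consist of the values $1$ and $-1$ at horizontal distance $N/2$. The lowest Fourier mode then shows that the image has norm at least $cN$.

Two questions remain open. First, we do not know whether $|S|^2$ can be replaced by $|S|$ in Lemma~\ref{lem:gap} for every $q$. This would close the gap in Theorem~\ref{thm:elliptic} for the remaining elliptic banks. Second, Theorem~\ref{thm:tail} is confined to two dimensions, and we have no corresponding criterion for $L\ge3$.

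\end{document}
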